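# LINEAR FAMILIES OF LOGARITHMIC PENALTIES: AN EXPONENTIAL LOWER BOUND FOR SEMIDEFINITE ANALOGUES OF McLINDEN'S THEOREM

Claude

*Autonomous unpublished manuscript*

McLinden showed that on the nonnegative orthant the penalties $\sum z_k\log x_k$ reach every strictly positive pair in the graph of a subdifferential. We ask how many weights are needed on other cones, if the penalties must remain concave, logarithmically homogeneous and linear in the weights. The weights may range over any set, such as a cone of matrices. Reaching all interior primal-dual pairs takes one weight per facet, and no finite number suffices on a nonpolyhedral cone. The main result concerns the cone of positive semidefinite $r\times r$ matrices and a much weaker demand: to reach only those pairs $(X,Y)$ for which the eigenvalues of $XY$ lie within a fixed fraction $\beta\in(0,1)$ of their mean. We prove that the least number of weights is then $\exp(\Theta(r))$ as $r\to\infty$. The lower bound persists for one fixed convex objective in each order $r$. It follows from a theorem on Thompson's metric for positive definite matrices: a nonexpansive map into a normed space cannot preserve even the distances below 1, up to a fixed factor, unless the dimension of that space is exponential in $r$.

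**1. Introduction.** Let $K$ be a closed pointed convex cone with nonempty interior $P$ in an $n$-dimensional Euclidean space, and let $P^*$ be the interior of the dual cone $K^*$. To minimize a closed proper convex function $f$ over $K$, one may solve approximating problems

$$(P_g)\qquad \min_{x\in P}\{f(x)-g(x)\},$$

where $g$ is concave. The extremality conditions linking $(P_g)$ with its Fenchel dual are

$$(C_g)\qquad y\in\partial f(x)\quad\text{and}\quad y\in\partial g(x).$$

Write $\Gamma_f=(P\times P^*)\cap\operatorname{graph}\partial f$, and suppose that

$$P\cap\operatorname{dom}f\ne\varnothing,\qquad P^*\cap\operatorname{dom}f^*\ne\varnothing. \tag{1.1}$$

For the orthant, McLinden [11] obtained a counterpart of Moreau's proximation theorem from the functions $g_z(x)=\sum z_k\log x_k$. Three of their features concern us.

(a) They are linear in $z$, so the optimal value is concave in $z$ [11, Theorem 5].

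(b) They are logarithmically homogeneous, so the duality gap $\langle x,y\rangle=\sum z_k$ is known before the problem is solved [11, Corollary 1A].

(c) Every point of $\Gamma_f$ solves $(C_{g_z})$ for some $z$ [11, Theorem 4].

This paper determines how far these three features can be kept together on other cones.

Call a concave function $g:P\to\mathbb R$ a *penalty of degree* $\zeta>0$ if
$$g(tx)=g(x)+\zeta\log t\qquad(x\in P,\ t>0).$$
The *dimension* of a family $\mathcal G$ of functions is the dimension of its linear span modulo constants. It is thus the least number of weights on which the members can be made to depend linearly, up to constants. The basis functions need not be concave, and the weights need not be nonnegative. We say that $\mathcal G$ *covers* $(x,y)\in P\times P^*$ if $y\in\partial g(x)$ for some $g\in\mathcal G$. McLinden's family has dimension $n$ and covers every pair.

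In §2 we show that a finite-dimensional family of penalties can cover every pair only if $K$ is polyhedral, and that its dimension is then at least the number of facets (Theorem 1). In particular, up to a linear change of variables, dimension $n$ occurs only for the orthant and weighted sums of logarithms.

Interior point methods, however, usually stay in a neighborhood of the central path, so one may hope that few weights cover such a neighborhood. Let $K$ be the cone of positive semidefinite real $r\times r$ matrices, put $\mu=\langle X,Y\rangle/r$, and for $0<\beta<1$ define

$$\mathcal N(\beta)=\{(X,Y)\in P\times P\mid(1-\beta)\mu\le\lambda_i(XY)\le(1+\beta)\mu\ \ \forall i\},$$
$$\mathcal N^-(\beta)=\{(X,Y)\in P\times P\mid(1-\beta)\mu\le\lambda_i(XY)\ \ \forall i\}.$$

Our main result is that, for $r\ge3$, the least dimension $N$ of a family of penalties covering either set satisfies

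$$c_0\,\beta^4r^{-6}\exp(c_0\beta^4r)\ \le\ N\ \le\ C(\beta)^r, \tag{1.2}$$

where $c_0>0$ is an absolute constant. The corresponding number for the orthant in $\mathbb R^r$ is $r$.

The lower bound occupies §§3 and 4. It assumes no smoothness, symmetry or computability of the penalties, and no uniqueness of the weights. It involves only one spectrum for $XY$, and only matrices $X$ of condition number at most $r^{24r}$ (Theorem 3). It also holds if the family has only to cover $\Gamma_f\cap\mathcal N(\beta)$ for one particular convex $f$ (Corollary 3A). The upper bound is proved in §5 with smooth penalties. The examples in §6 show that the obstruction disappears if either (a) or (b) is given up. Our constants are poor, and the two sides of (1.2) match only in their exponential order in $r$ for fixed $\beta$.

Semidefinite versions of weighted centers have been developed by Monteiro and Pang [12], Sturm and Zhang [16], and Chua [5], [6], among others. Chua obtains both uniqueness and property (c), and the associated barriers depend nonlinearly on their matrix parameter. Theorem 1 shows that some nonlinearity is unavoidable for logarithmically homogeneous barriers. We know of no earlier lower bound for arbitrary linear families.

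There are two close precedents. First, Hilbert's and Thompson's metrics embed quasi-isometrically in a finite-dimensional normed space only for polyhedral cones. This is due to Colbois and Verovic [7] and Lemmens and Roelands [10, §7], following Foertsch and Karlsson [8], and the nonpolyhedral part of Theorem 1 adapts their packing argument. That argument concerns arbitrarily large distances. For (1.2) we must work at distance about 1, where finite-dimensional embeddings do exist.

Second, Aubrun and Szarek [1] showed that approximating the set of density matrices by a polytope within a constant factor takes $\exp(\Theta(r))$ vertices, and that random rank-one vertices suffice. This is the counterpart of our problem at a single $X$, for nonnegative combinations of finitely many penalties. It gives no such bound for general families, since $r(r+1)/2$ weights suffice at any single $X$ (Example 1).

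Our proof compares many points $X$ along an orbit of the unitriangular group. It is modeled in spirit on the comparison of vertical and horizontal increments in the Heisenberg group [2], [9], and on the use of spectral gaps to bound the dimension of a normed space [13]. The estimate needed here is a gain exponential in the length of the central series, obtained from one small random step (Lemma 3).

Notation from convex analysis follows [15]. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $X[v]=v^TXv$. Thompson's metric on $P$ is
$$d(x,x')=\min\{t\ge0\mid e^tx-x'\in K,\ e^tx'-x\in K\}.$$

**2. Families which cover the whole graph.** In this section $K$ is any cone of the kind described in §1.

LEMMA 1. *Let $g$ be a penalty of degree 1. Then:*

(i) *$g(x+u)\ge g(x)$ for $x\in P$ and $u\in K$;*

(ii) *$|g(x)-g(x')|\le d(x,x')$;*

(iii) *if $y\in P^*\cap\partial g(x)$, then $\langle x,y\rangle=1$ and $g(x')-g(x)\le\log\langle x',y\rangle$ for all $x'\in P$.*

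*Proof.* For $u\in P$, concavity gives
$$g(x+u)\ge(1-\epsilon)g\big(x/(1-\epsilon)\big)+\epsilon g(u/\epsilon).$$
The right side tends to $g(x)$ as $\epsilon\downarrow0$. By continuity this proves (i), and (ii) follows by homogeneity. For (iii), use
$$g(x')+\log t\le g(x)+\langle tx'-x,y\rangle\qquad(t>0).$$
The case $x'=x$ forces $\langle x,y\rangle=1$. For general $x'$, take $t=1/\langle x',y\rangle$.

Let $\mathcal G$ be a nonempty family of penalties of dimension $N<\infty$, and fix $x_0\in P$. Let $W$ be the span of the functions $g-g(x_0)$, $g\in\mathcal G$, and let $\mathcal G_1$ consist of all penalties of degree 1 in $W$. Denote by $\Sigma$ the set of pairs $(x,y)\in P\times(K^*\setminus\{0\})$ for which some $g\in\mathcal G_1$ satisfies

$$g(x')-g(x)\le\log\frac{\langle x',y\rangle}{\langle x,y\rangle}\qquad\forall x'\in P. \tag{2.1}$$

PROPOSITION 1. *The set $\Sigma$ contains every pair covered by $\mathcal G$. It is invariant under positive rescaling of $x$ and of $y$, and it is closed in $P\times(K^*\setminus\{0\})$. Moreover, there is a map $L$ from $P$ to a normed space of dimension at most $N$ such that*

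$$\|L(x)-L(x')\|\le d(x,x')\qquad\forall x,x'\in P, \tag{2.2}$$

$$\|L(x)-L(x')\|\ge\log\frac{\langle x,y\rangle}{\langle x',y\rangle}\qquad\forall(x,y)\in\Sigma,\ x'\in P. \tag{2.3}$$

*Proof.* The first assertion follows from Lemma 1(iii) after division by the degree. Invariance is immediate from (2.1). The set $\mathcal G_1$ is pointwise closed in the finite-dimensional space $W$, and it is pointwise bounded by Lemma 1(ii). Hence it is compact, and so $\Sigma$ is closed.

Let $L(x)$ be the function $g\mapsto g(x)$ on $\mathcal G_1$, with the supremum norm. Each $L(x)$ is the restriction of a linear functional on $W$, so these functions span at most $N$ dimensions. Lemma 1(ii) gives (2.2), and (2.1) gives (2.3).

The next result shows that a single objective can be as demanding as all objectives together.

PROPOSITION 2. *There is a closed proper convex function $f_0$ satisfying (1.1) with the following property. Let $O\subset P\times P^*$ be nonempty, open, and invariant under positive rescaling of each component. If a finite-dimensional family of penalties covers $\Gamma_{f_0}\cap O$, then $\Sigma$ contains the closure of $O$ in $P\times(K^*\setminus\{0\})$.*

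*Proof.* Take a dense sequence in $P\times P^*$. Rescale its terms one after another to obtain pairs $(x_j,y_j)$, $j\ge1$, with $x_{j+1}-x_j\in K$ and $y_{j+1}-y_j\in K^*$. Define
$$\ell_1=\langle\cdot,y_1\rangle,\qquad\ell_{j+1}=\ell_j+\langle\cdot-x_{j+1},\,y_{j+1}-y_j\rangle,\qquad f_0=\sup_j\ell_j.$$
At $x_i$, the difference $\ell_{j+1}-\ell_j$ is nonnegative for $j<i$ and nonpositive for $j\ge i$. Thus $f_0(x_i)=\ell_i(x_i)$, and $y_i\in\partial f_0(x_i)$. This gives (1.1). It also shows that the rescalings of $\Gamma_{f_0}\cap O$ are dense in $O$, so Proposition 1 applies.

THEOREM 1. *Suppose that a family of penalties of finite dimension $N$ covers $P\times P^*$, or merely $\Gamma_{f_0}$. Then $K$ is polyhedral and has at most $N$ facets. If it has exactly $N$ facets, with inner normals $\xi_i$, then every member of the family has the form $\sum z_i\log\langle x,\xi_i\rangle+\mathrm{const}$.*

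*Proof.* By Proposition 2, $\Sigma=P\times(K^*\setminus\{0\})$.

Let $\xi_1,\dots,\xi_\nu$ generate distinct exposed rays of $K^*$. Choose $u_i\in K$ such that $\langle u_i,\xi_j\rangle=0$ exactly when $i=j$, and put $x_i=x_0+tu_i$. As $t\to\infty$, (2.2) gives
$$\|L(x_i)-L(x_0)\|\le\log t+O(1).$$
For $i\ne j$, (2.3) applied to the pair $(x_j,\xi_i)$ gives
$$\|L(x_i)-L(x_j)\|\ge\log t-O(1).$$
So $\nu$ disjoint balls of radius $\frac12\log t-O(1)$ fit in a ball of radius $\frac32\log t+O(1)$. Comparing volumes, we get $\nu\le3^N$. By Straszewicz's theorem [15, Theorem 18.6], $K^*$ has finitely many extreme rays. Hence $K$ is polyhedral.

Now let $F_i=K\cap\xi_i^\perp$, $1\le i\le\nu$, be all the facets, and fix $\bar x\in P$. Choose $u\in\operatorname{ri}F_i$ so small that $x=\bar x-u\in P$. Let $g_i\in\mathcal G_1$ satisfy (2.1) for the pair $(x,\xi_i)$. If $x'=tx+u'$ with $t>0$ and $u'\in F_i$, then Lemma 1(i) and (2.1) give
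$$\log t\le g_i(x')-g_i(x)\le\log\frac{\langle x',\xi_i\rangle}{\langle x,\xi_i\rangle}=\log t.$$
Such points $x'$ fill a neighborhood of $\bar x$. Hence $g_i$ agrees with $\log\langle\cdot,\xi_i\rangle$ near $\bar x$, up to a constant.

These logarithms are linearly independent modulo constants on any open subset of $P$. Indeed, a relation among them would extend to $P$ by analyticity, and only the $i$th is unbounded near a point of $\operatorname{ri}F_i$. Thus $N\ge\nu$.

If $N=\nu$, the $g_i$ form a basis of $W$. Every member of $W$ then has the asserted form near each $\bar x$. The coefficients are unique, hence locally constant, hence constant on $P$.

A pointed polyhedral cone has at least $n$ facets, with equality only for linear images of the orthant. This proves the uniqueness assertion of §1.

**3. Low-dimensional images of Thompson's metric.** From now on $K=K^*$ is the positive semidefinite cone of order $r\ge3$. Congruences are isometries of $d$, and for invertible $B$ and $C$,

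$$d(BB^T,\,BCC^TB^T)=2\log\max\{\|C\|,\|C^{-1}\|\}. \tag{3.1}$$

Put
$$m=\lfloor r/3\rfloor,\qquad p=r-m,\qquad k=p-m\ge r/3,\qquad U_t=I+t\sum_{i=1}^me_ie_{p+i}^T.$$
In this section and the next, $c=5\cdot10^{-7}$.

THEOREM 2. *Let $L$ be a nonexpansive map from $(P,d)$ to a normed space of dimension $N$, and let $0<t\le1$ and $\alpha>0$. Suppose that*
$$\|L(BU_tU_t^TB^T)-L(BB^T)\|\ge\alpha$$
*for every upper unitriangular $B$ with $d(I,BB^T)\le12r\log r$. Then*
$$N\ge\frac{\alpha^2}{4r^6}\exp(c\alpha^2r).$$

We shall average $L$ over a small random step. In the given norm this changes $L$ only slightly. In any Euclidean norm, however, it makes the increments along $U_t$ exponentially small on average. The two norms must therefore be far apart. Two lemmas supply the Euclidean estimate. Fix $0<s\le1/2$ and put $\lambda=s^2/768$.

LEMMA 2. *Let $u\in L^2(\mathbb R)$ be real, let $v(x)$ be its mean over $[x-s,x+s]$, and let $J$ be an interval of length 16. Then*
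$$\int v^2+\lambda\int_Jv^2\le(1+\lambda/4)\int u^2.$$

*Proof.* For all real $x$ we have $(1+x^2/3)\sin^2x\le x^2$. This is clear when $x^2\ge3/2$. For $|x|\le\pi$ it follows from $|\sin x/x|\le e^{-x^2/6}$, a consequence of the product formula for the sine. Plancherel's theorem now gives
$$\|v\|_2^2+\tfrac13s^2\|v'\|_2^2\le\|u\|_2^2.$$
Also $\|v\|_\infty^2\le\|v\|_2\|v'\|_2$, so that
$$\int_Jv^2\le16\|v\|_2\|v'\|_2\le\tfrac14\|v\|_2^2+256\|v'\|_2^2.$$
Since $256\lambda=s^2/3$, the two estimates prove the lemma.

Let $H$ be the group of upper unitriangular $p\times p$ matrices whose first $m$ columns are $e_1,\dots,e_m$. Its free entries are the $h_{jl}$ with $j<l$ and $l>m$, and $dh$ denotes Lebesgue measure in these entries. For $j<l$ and $l>m$, set
$$w_{jl}=\begin{cases}2^{m-l}/m&\text{if }j\le m,\\ 2^{j-l}&\text{if }j>m.\end{cases}$$
Let $q$ be the random element of $H$ whose free entries are independent, with $q_{jl}$ uniform on $[-sw_{jl},sw_{jl}]$. All row and column sums of $(w_{jl})$ are at most 1, so

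$$\|q-I\|\le s. \tag{3.2}$$

Define the averaging operator $A$ by $(Au)(h)=\mathbb E\,u(hq)$.

LEMMA 3. *Let $\theta\in\mathbb R^p$ satisfy $\vartheta=\max_{j\le m}|\theta_j|>0$. For every real $u\in L^2(H)$,*
$$\int_H\frac{\vartheta^2}{|h^T\theta|^2}\,(Au)^2\,dh\le m^2e^{-s^2r/7000}\int_Hu^2\,dh.$$

*Proof.* Write $\eta=h^T\theta$. The coordinate $\eta_l$ depends only on the $l$th column $h_l$, and $\eta_j=\theta_j$ for $j\le m$. For $m<l\le p+1$, put $\sigma_l=\max_{j<l}w_{jl}|\eta_j|$. Then
$$\sigma_{m+1}=\frac{\vartheta}{2m},\qquad\sigma_{l+1}=\tfrac12\max\{\sigma_l,|\eta_l|\},\qquad\sigma_{p+1}\le\tfrac12|\eta|.$$
In particular every $\sigma_l$ is positive.

Call an index $l\in\{m+1,\dots,p\}$ *good* for $h$ if $|\eta_l|\le8\sigma_l$, and let $b(h)$ be the number of good indices. The ratio $\sigma_{l+1}/\sigma_l$ is at least $1/2$ at a good index and at least 4 at any other. Therefore
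$$\frac{\vartheta^2}{m^2|\eta|^2}\le\Big(\frac{\sigma_{m+1}}{\sigma_{p+1}}\Big)^2\le64^{\,b(h)-2k/3}.$$
The left side is also at most 1. Considering the two possible signs of the exponent, we obtain

$$\frac{\vartheta^2}{m^2|\eta|^2}\le(1+\lambda)^{b(h)-2k/3}. \tag{3.3}$$

Let $\Phi_l$ be multiplication by the function equal to $(1+\lambda)^{1/2}$ where $l$ is good and to 1 elsewhere. This function depends only on $h_1,\dots,h_l$. Let $q^{(l)}$ be the identity matrix with its $l$th column replaced by that of $q$, and put $(A_lu)(h)=\mathbb E\,u(hq^{(l)})$.

Since $q=q^{(p)}\cdots q^{(m+1)}$, we have $A=A_p\cdots A_{m+1}$. The operator $A_l$ moves only the $l$th column, so it commutes with $\Phi_j$ for $j<l$. Hence

$$\Phi_p\cdots\Phi_{m+1}A=(\Phi_pA_p)\cdots(\Phi_{m+1}A_{m+1}). \tag{3.4}$$

We claim that $\|\Phi_lA_l\|^2\le1+\lambda/4$ on $L^2(H)$. Freeze all columns except the $l$th, and write $h_l=e_l+\sum_{j<l}x_jh_j$. This change of variables has Jacobian 1. In the new variables, $A_l$ is the composition of the averages in the separate coordinates $x_j$ over intervals of half-length $sw_{jl}$. These averages commute, and each is a contraction of $L^2$.

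Choose $j<l$ with $\sigma_l=w_{jl}|\eta_j|$. This choice depends only on the frozen columns. We have $\eta_l=\theta_l+\sum_{i<l}x_i\eta_i$. Thus, with the other $x_i$ fixed, $l$ is good exactly when $x_j$ lies in an interval of length $16w_{jl}$. Perform the average in $x_j$ last, and apply Lemma 2 in the variable $x_j/w_{jl}$. Integration over the remaining variables proves the claim.

By (3.3) and (3.4), the integral in the lemma is at most
$$m^2(1+\lambda)^{-2k/3}(1+\lambda/4)^k\int_Hu^2\,dh.$$
Finally, $(1+\lambda/4)^3\le1+\lambda$, and $(1+\lambda)^{-k/3}\le(1+\lambda)^{-r/9}\le e^{-s^2r/7000}$.

*Proof of Theorem 2.* By (3.1), $\alpha\le2$. Take $s=\alpha/16$, write $\varepsilon=e^{-s^2r/7000}$, and normalize $L(I)=0$. For $h\in H$ and $V\in\mathbb R^{p\times m}$, define
$$B(h,V)=\begin{pmatrix}h&V\\0&I_m\end{pmatrix},\qquad F(h,V)=L\big(B(h,V)B(h,V)^T\big).$$
The multiplication rule is $B(h,V)B(q,T)=B(hq,V+hT)$. From (3.1) and (3.2),

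$$\|F(hq,V)-F(h,V)\|\le4s,\qquad\|F(h,V+hT)-F(h,V)\|\le2\|T\|. \tag{3.5}$$

Let $T_0$ consist of the first $m$ columns of $I_p$. Then $hT_0=T_0$, so $B(h,V)U_t=B(h,V+tT_0)$. For any function of $V$, let $\delta$ denote its increment under $V\mapsto V+tT_0$.

We first localize in $h$. Let $\Omega\subset H$ be the box in which the free entries satisfy $|h_{jl}|\le r^{2(l-j)}$. Let $\Omega'$ be the box with these bounds multiplied by $1+r^{-2}$. Since
$$(hq)_{jl}=h_{jl}+\sum_{j\le i<l}h_{ji}q_{il},$$
we have $\Omega q\subset\Omega'$. There are at most $r^2/2$ free entries, so $|\Omega'|\le2|\Omega|$.

For $h\in\Omega'$ we have $\|h\|\le r^{2r-2}$. Back substitution gives $|(h^{-1})_{jl}|\le(3r^2)^{l-j}$, and hence $\|h^{-1}\|\le r^{3r-5}$.

Next we localize in $V$. Put $M=r^{3r}$, and let
$$\chi(V)=M^{-pm/2}\prod_{j,i}\cos\frac{\pi V_{ji}}{2M}$$
on the cube $\max|V_{ji}|\le M$, with $\chi=0$ outside it. Then

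$$\|\chi\|_2=1,\qquad\|\partial_T\chi\|_2=\frac{\pi}{2M}\|T\|_F, \tag{3.6}$$

where $\partial_T$ denotes differentiation in the direction $T$.

For $h\in\Omega'$ and $V$ in the cube, both $B(h,V)$ and its inverse $B(h^{-1},-h^{-1}V)$ have norm at most $r^{6r}$. So $d(I,BB^T)\le R:=12r\log r$. At all such points we therefore have $\|F\|\le R$ and, by hypothesis, $\|\delta F\|\ge\alpha$.

Put $G=\chi F$. For functions of $(h,V)$ with values in the given normed space, write
$$[G]=\Big(|\Omega|^{-1}\int_\Omega\int\|G(h,V)\|^2\,dV\,dh\Big)^{1/2}.$$
We have $\delta G=\chi\,\delta F+(\delta\chi)\,F(h,V+tT_0)$, and $\|F(h,V+tT_0)\|\le R+2$ wherever $\delta\chi\ne0$. By (3.6),
$$\alpha\le[\chi\,\delta F]\le[\delta G]+(R+2)\frac{\pi\sqrt m}{2M}\le[\delta G]+r^{-r}.$$
Let $A$ act in the variable $h$. By (3.5), $\|AG-G\|\le4s\chi$. Consequently

$$\alpha\le[\delta AG]+8s+r^{-r}. \tag{3.7}$$

By John's theorem, the target space carries a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt N\|\cdot\|$. Let $\hat G(h,\Theta)$ be the unitary Fourier transform of $G$ in $V$. The function $G(h,\cdot)$ is Lipschitz with compact support. For $h\in\Omega'$ and each of the $pm$ matrix units $T$, (3.5) and (3.6) give
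$$\Big(\int\|\partial_{hT}G\|^2\,dV\Big)^{1/2}\le2+\frac{\pi R\|h\|}{2M}\le3.$$
Square, sum over $T$, and apply Plancherel's theorem in the Euclidean norm. The result is

$$\int\|h^T\Theta\|_F^2\,|\hat G(h,\Theta)|^2\,d\Theta\le9pmN\qquad(h\in\Omega'). \tag{3.8}$$

The Fourier multiplier of $\delta$ has modulus at most $|\sum_{i\le m}\Theta_{ii}|$. Fix $\Theta$ for which this sum is nonzero. Choose $i$ maximizing $|\Theta_{ii}|$, and let $\theta$ be the $i$th column of $\Theta$. In the notation of Lemma 3, the multiplier then has modulus at most $m\vartheta$. Put
$$u(h)=1_{\Omega'}(h)\,|h^T\theta|\,|\hat G(h,\Theta)|.$$
By (3.2), $|(hq)^T\theta|\ge\frac12|h^T\theta|$. Since $\Omega q\subset\Omega'$, it follows that $|A\hat G|\le2(Au)/|h^T\theta|$ on $\Omega$. Lemma 3 yields
$$\int_\Omega|\widehat{\delta AG}(h,\Theta)|^2\,dh\le4m^4\varepsilon\int_{\Omega'}\|h^T\Theta\|_F^2\,|\hat G(h,\Theta)|^2\,dh.$$
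Integrating in $\Theta$, and using (3.8) and $|\Omega'|\le2|\Omega|$, we find
$$[\delta AG]^2\le72m^5pN\varepsilon\le\tfrac13r^6N\varepsilon.$$
Since $N\ge1$ and $r^{-r}\le\sqrt\varepsilon$, inequality (3.7) gives $\alpha\le\alpha/2+r^3\sqrt{N\varepsilon}$. This proves the theorem, because $1/(256\cdot7000)>c$.

COROLLARY 2A. *Let $L$ be a nonexpansive map from $(P,d)$ to a normed space of dimension $N$, and let $D\ge1$. If $\|L(X)-L(X')\|\ge d(X,X')/D$ whenever $d(X,X')\le1$, then*
$$N\ge\frac1{16D^2r^6}\exp\Big(\frac{cr}{4D^2}\Big).$$

*Proof.* We have $d(I,U_1U_1^T)=2\log\frac{1+\sqrt5}2\in[\frac12,1]$. Apply the theorem with $t=1$ and $\alpha=1/(2D)$.

**4. The lower bound near the central path.** Let $a_1\ge\dots\ge a_r>0$ satisfy $\sum a_i=1$. We measure the departure of $a$ from the uniform vector by
$$\tau=\sum_{i=1}^m(a_i-a_{p+i}),$$
the sum of its $m$ largest entries minus the sum of its $m$ smallest. Assume that $a$ is not uniform, so that $0<\tau<1$.

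THEOREM 3. *Let $r\ge3$, and let $\mathcal G$ be a family of penalties of finite dimension $N$. Suppose that every pair $(X,Y)\in P\times P$ such that*

$$XY\text{ has eigenvalues }a_1,\dots,a_r\quad\text{and}\quad d(I,X)\le12r\log r \tag{4.1}$$

*is covered by $\mathcal G$, or merely belongs to $\Sigma$. Then*
$$N\ge\frac{\tau^4}{16r^6}\exp\Big(\frac{c\tau^4r}4\Big).$$

*Proof.* Define a symmetric matrix $Y_0$ as follows. For $i\le m$, its block in rows and columns $i$ and $p+i$ is
$$\frac12\begin{pmatrix}a_i+a_{p+i}&a_{p+i}-a_i\\a_{p+i}-a_i&a_i+a_{p+i}\end{pmatrix}.$$
For $m<j\le p$, its $j$th diagonal entry is $a_j$. All other entries are zero. Then $Y_0$ has eigenvalues $a_1,\dots,a_r$, and
$$\langle U_tU_t^T,Y_0\rangle=1-t\tau+\frac{t^2}2\sum_{i\le m}(a_i+a_{p+i})\le1-t\tau+\frac{t^2}2.$$
For $B$ as in Theorem 2, put
$$X=BB^T,\qquad Y=B^{-T}Y_0B^{-1},\qquad X'=BU_\tau U_\tau^TB^T.$$
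Then $XY=BY_0B^{-1}$, so $(X,Y)$ satisfies (4.1). Moreover,

$$\langle X,Y\rangle=1,\qquad\langle X',Y\rangle\le1-\tau^2/2. \tag{4.2}$$

By (2.3), the map $L$ of Proposition 1 satisfies $\|L(X')-L(X)\|\ge\tau^2/2$. Apply Theorem 2 with $t=\tau$ and $\alpha=\tau^2/2$.

COROLLARY 3A. *Let $r\ge3$ and $0<\beta<1$, and let $f_0$ be as in Proposition 2. Any family of penalties covering $\mathcal N(\beta)$, or merely $\Gamma_{f_0}\cap\mathcal N(\beta)$, has dimension at least $c_0\beta^4r^{-6}\exp(c_0\beta^4r)$, where $c_0=10^{-9}$.*

*Proof.* We may assume that the dimension is finite. Let $O$ be defined like $\mathcal N(\beta)$, but with strict inequalities. It is open and invariant under rescaling. It is dense in $\mathcal N(\beta)$, as one sees by moving $Y$ toward $\mu X^{-1}$. By Proposition 2, $\mathcal N(\beta)\subset\Sigma$.

Let $a$ have $m$ entries $(1+\beta)/r$, $m$ entries $(1-\beta)/r$, and all other entries $1/r$. Then $\tau=2m\beta/r\ge2\beta/5$, and Theorem 3 applies.

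The bound remains superpolynomial for shrinking neighborhoods, provided that $\beta^4r/\log r\to\infty$. Exact homogeneity can also be relaxed.

COROLLARY 3B. *Let $\mathcal G$ be a family of finite concave functions on $P$, of dimension $N$. Suppose that each pair satisfying (4.1) is covered by a member which is $D$-Lipschitz for $d$. Then the bound of Theorem 3 holds with $\tau^4/D^2$ in place of $\tau^4$.*

*Proof.* Define $L$ as in Proposition 1, replacing $\mathcal G_1$ by the set of functions $(g-g(I))/D$, where $g$ runs over the $D$-Lipschitz members. Then $L$ is nonexpansive. If $Y\in\partial g(X)$, then (4.2) gives $g(X')-g(X)\le-\tau^2/2$. So Theorem 2 applies with $\alpha=\tau^2/(2D)$.

For example, any $\nu$-self-concordant barrier $\Psi$ for $K$ satisfies $\langle\nabla\Psi(X),X'-X\rangle\le\nu$ for all $X'\in K$ [14]. It follows that $-\nabla\Psi(X)\in K$ and $\langle-\nabla\Psi(X),X\rangle\le\nu$. Hence $\Psi$ is $\nu$-Lipschitz for $d$, whether or not it is homogeneous.

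**5. A family of exponential dimension.** We now prove the upper bound in (1.2). Write $\Delta(X)=(\det X)^{1/r}$ and $g_0=\log\Delta$. In this section $C$ denotes an absolute constant and $C(\cdot)$ a constant depending only on its argument. Their values may change from line to line.

THEOREM 4. *Let $0<\beta<1$ and $r\ge3$. There are $C^\infty$ penalties $g_1,\dots,g_N\le g_0$ of degree 1, with $N+1\le C(\beta)^r$, such that every $(X,Y)\in\mathcal N^-(\beta)$ satisfies*
$$Y=\sum_{j=0}^Nz_j\nabla g_j(X)\quad\text{for some }z\ge0\text{ with }z_0>0.$$

We shall solve the problem on bounded cells and then let distant cells share their weights. The first lemma is a quantitative form of the usual fibering argument for asymptotic dimension (compare [3]).

LEMMA 4. *For each $\ell\ge1$, the space $(P,d)$ can be partitioned into cells of diameter at most $Cr^3\ell$, and the cells can be given at most $C^r$ colors, so that points in different cells of the same color are more than $\ell$ apart.*

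*Proof.* Consider first $\mathbb R^\nu$ with the maximum norm and a required separation $\ell'$. Take $\nu+1$ cubical grids of side $3(\nu+1)\ell'$, the $i$th being shifted by $3i\ell'(1,\dots,1)$. Each coordinate of a point is within $\ell'$ of a wall in at most one grid. So in some grid the point is more than $\ell'$ from all walls, and we color it by the first such grid. The points of color $i$ in one cube of grid $i$ form a cell. This gives $\nu+1$ colors, separation greater than $\ell'$, and diameter at most $3(\nu+1)\ell'$. Applied to $\log X$, it settles the case of $1\times1$ matrices.

Since $X\mapsto\operatorname{diag}(X,I)$ is isometric, we may assume that $r$ is a power of 2. Suppose that order $r/2$ has been treated, with diameter at most $D$. Each $X\in P$ has a unique representation
$$X[(\xi,\eta)]=X_1[\xi+V\eta]+X_2[\eta]\qquad(\xi,\eta\in\mathbb R^{r/2}).$$
The maps $X\mapsto X_1$ and $X\mapsto X_2$ are nonexpansive, since they are obtained by setting $\eta=0$ and by minimizing over $\xi$, respectively.

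Fix a reference point in each cell of order $r/2$. Let $R_1,R_2$ be those of the cells containing $X_1,X_2$, and put $\tilde V=R_1^{1/2}VR_2^{-1/2}$. Partition the space of $\tilde V$ as in the first paragraph, with $\ell'=e^{D+\ell/2}$. The cell of $X$ is determined by the three cells of $X_1,X_2,\tilde V$, and its color by their three colors.

Suppose that $X$ and $X'$ have the same color and $d(X,X')\le\ell$. By induction they have the same $R_1,R_2$. Evaluating at $\xi=-V\eta$ gives
$$X_1'[(V'-V)\eta]\le e^\ell X_2[\eta].$$
Hence $\|\tilde V'-\tilde V\|^2\le e^{\ell+2D}=\ell'^2$, and $X,X'$ lie in the same cell.

Conversely, if $X$ and $X'$ lie in the same cell, then $\|\tilde V'-\tilde V\|\le E:=r^3\ell'$. Therefore
$$X'[(\xi,\eta)]\le e^D\big(2X_1[\xi+V\eta]+(1+2e^{2D}E^2)X_2[\eta]\big)\le3e^{3D}E^2\,X[(\xi,\eta)].$$
The diameters $D_r$ and the numbers of colors $n_r$ thus satisfy
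$$D_r\le5D_{r/2}+\ell+\log(3r^6),\qquad n_r\le r^2n_{r/2}^2.$$
These recursions give $D_r\le Cr^3\ell$ and $r^{-1}\log n_r\le C$.

Fix $0<\gamma<1$ and put $t=\gamma/(2r)$. By a *test* we mean a pair $(X,X')$ with $X\in P$, $\det X=1$ and $X'=X-tS$, where

$$S\succeq0,\qquad\det S=0,\qquad\operatorname{tr}(X^{-1}S)\le r/\gamma. \tag{5.1}$$

The eigenvalues of $tX^{-1}S$ are nonnegative and sum to at most $1/2$. Hence

$$\tfrac12X\preceq X'\preceq X,\qquad\Delta(X')\ge2^{-1/r}\ge1-1/r. \tag{5.2}$$

For a finite nonempty set $\Lambda\subset\mathbb R^r$, put $\psi_\Lambda(X)=\min_{v\in\Lambda}X[v]$. This function is concave, nondecreasing and positively homogeneous. We say that $\Lambda$ *passes* the test if

$$\tfrac18\le\psi_\Lambda(X)\le\tfrac38\quad\text{and}\quad\psi_\Lambda(X')\ge(1-t/4)\psi_\Lambda(X). \tag{5.3}$$

LEMMA 5. *For $D\ge1$, there are at most $C(\gamma)^rD$ finite nonempty sets such that each test with $d(I,X)\le D$ is passed by one of them.*

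*Proof.* Let $\Lambda$ be a Poisson process in the Euclidean ball of radius $e^{D/2}$, with constant intensity such that a unit ball contains one point on average. Fix a test with $d(I,X)\le D$. The ellipsoid $\{X[v]\le1\}$ lies in the large ball and also contains one point on average. Consider its subset
$$\mathcal R=\{v\mid\tfrac15\le X[v]\le\tfrac3{10},\ S[v]\le\tfrac18X[v]\}.$$

To estimate the volume of $\mathcal R$, use volume-preserving coordinates in which $X=I$ and $Se_1=0$. Put $\rho=\sqrt\gamma/10$, and consider the cylinder of points $v=(v_1,v')$ with $0.45\le v_1\le0.5$ and $|v'|\le\rho$. The mean of $S[v]$ on this cylinder is $\rho^2\operatorname{tr}S/(r+1)\le1/100$. So $S[v]\le1/50$ on at least half of the cylinder, and that part lies in $\mathcal R$. The unit ball of $\mathbb R^r$ has at most twice the volume of that of $\mathbb R^{r-1}$. Thus $\mathcal R$ occupies at least the fraction $\rho^{r-1}/80$ of the ellipsoid.

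With probability at least $p_0=\rho^{r-1}/(80e)$, the ellipsoid contains exactly one point of $\Lambda$, and that point lies in $\mathcal R$. Every other point $v\in\Lambda$ then has $X'[v]\ge1/2$, by (5.2). In this event
$$\tfrac15\le\psi_\Lambda(X)\le\tfrac3{10},\qquad\psi_\Lambda(X')\ge(1-t/8)\psi_\Lambda(X).$$
Consequently $\Lambda$ passes every test whose two components are within distance $t/16$ of $X$ and $X'$, respectively.

All matrices in the tests under consideration have eigenvalues in $[e^{-D}/2,e^D]$. Divide their entries into intervals of length $te^{-D}/(32r)$, and choose one test from each occupied box. This gives a $t/16$-net of tests, of cardinality at most $Q=(66re^{2D}/t)^{2r^2}$.

Take $\lfloor p_0^{-1}\log Q\rfloor+1\le C(\gamma)^rD$ independent copies of $\Lambda$. By the union bound, with positive probability each test in the net has the above event for some copy. Choose such an outcome and discard any empty copies.

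*Proof of Theorem 4.* Set
$$\gamma=(1-\beta)/2,\qquad\epsilon=\gamma/64,\qquad\ell_0=r\log(r/\epsilon).$$
Apply Lemma 4 with $\ell=2\ell_0+3$, and intersect the cells with the surface $\det X=1$.

Let $\mathcal A$ be one of the resulting nonempty cells. Congruences of determinant 1 carry tests to tests. Hence Lemma 5 provides sets $\Lambda(\mathcal A,j)$, $1\le j\le N_0$, such that every test with $X\in\mathcal A$ is passed by one of them. Allowing repetitions, we may take $N_0\le C(\gamma)^r$ to be independent of $\mathcal A$. Define
$$\omega_{\mathcal A}(X)=\inf_{X_0\in\mathcal A}\frac1r\operatorname{tr}(X_0^{-1}X),\qquad\phi_{\mathcal A,j}=\min\{\Delta,\ \psi_{\Lambda(\mathcal A,j)}+\epsilon\,\omega_{\mathcal A}\}.$$
By the arithmetic-geometric mean inequality, $\omega_{\mathcal A}\ge\Delta$, with equality on $\mathcal A$. The function $\phi=\phi_{\mathcal A,j}$ is positive, concave and positively homogeneous, so $\log\phi$ is a penalty of degree 1. We need two further properties of it.

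First, suppose that $\det X=1$ and $\phi(X)\ne\Delta(X)$. Then $\operatorname{tr}(X_0^{-1}X)<r/\epsilon$ for some $X_0\in\mathcal A$. The eigenvalues of $X_0^{-1}X$ have product 1, so $d(X,\mathcal A)\le\ell_0$.

Second, suppose that $X\in\mathcal A$ and that $\Lambda=\Lambda(\mathcal A,j)$ passes the test $(X,X')$. Then $\phi(X)=\psi_\Lambda(X)+\epsilon\le1/2\le\Delta(X')$. Since $\epsilon/r=t/32$, (5.2) and (5.3) give
$$\psi_\Lambda(X')+\epsilon\,\omega_{\mathcal A}(X')\ge\phi(X)-\frac t4\psi_\Lambda(X)-\frac t{32}\ge(1-t/2)\phi(X).$$
Hence

$$\log\phi(X')\ge\log\phi(X)-2t/3. \tag{5.4}$$

To obtain smooth functions, let $g_{\mathcal A,j}(X)$ be the average of $\log\phi_{\mathcal A,j}(BXB^T)$ with respect to a smooth probability density on $SL_r(\mathbb R)$. Choose its support compact and so close to $I$ that congruence by $B$ or $B^{-1}$ moves each point of the bounded set $\{d(\cdot,\mathcal A)\le\ell_0+1\}$ by at most $t/8$.

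Then $g_{\mathcal A,j}$ is a penalty of degree 1, and $g_{\mathcal A,j}\le g_0$. It is smooth, because $SL_r(\mathbb R)$ acts transitively on $\det X=1$. On the bounded set just mentioned it differs from $\log\phi_{\mathcal A,j}$ by at most $t/8$, by Lemma 1(ii). At points of determinant 1 outside that set it equals $g_0$.

For each color and each $j\le N_0$, form
$$g_0+\sum_{\mathcal A\text{ of that color}}(g_{\mathcal A,j}-g_0).$$
The summands are invariant under scaling, and on $\det X=1$ their supports are at mutual distance at least 1. So this function agrees near each point with $g_0$ or with a single $g_{\mathcal A,j}$. It is therefore a smooth penalty of degree 1, bounded above by $g_0$. Enumerate these functions as $g_1,\dots,g_N$. Then $N+1\le C(\beta)^r$. By (5.4), since $2t/3+2(t/8)<t$,

$$\text{for every test there is a }j\text{ with }g_j(X')>g_j(X)-t. \tag{5.5}$$

We claim that if $(X,Y)\in P\times P$ and $Y\succeq\gamma\mu X^{-1}$, then $Y$ lies in the convex cone generated by the $\nabla g_j(X)$. By homogeneity we may assume $\det X=1$. If the claim fails, separation from this polyhedral cone gives a symmetric $Z$ with
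$$\langle Y,Z\rangle>0\ge\langle\nabla g_j(X),Z\rangle\qquad\forall j.$$
The largest eigenvalue of $X^{-1}Z$ is then positive, and we scale $Z$ to make it 1. The matrix $S=X-Z$ is positive semidefinite and singular. Also
$$\gamma\mu\operatorname{tr}(X^{-1}S)\le\langle Y,S\rangle<\langle Y,X\rangle=r\mu,$$
so (5.1) holds. But $\langle\nabla g_j(X),X\rangle=1$, and so $\langle\nabla g_j(X),S\rangle\ge1$ for every $j$. By concavity, $g_j(X-tS)\le g_j(X)-t$ for every $j$. This contradicts (5.5) and proves the claim.

Finally, let $(X,Y)\in\mathcal N^-(\beta)$. Then $Y\succeq2\gamma\mu X^{-1}$, so the claim applies to the pair $(X,\,Y-\gamma\mu X^{-1})$. Since $\nabla g_0(X)=X^{-1}/r$, the required representation follows with $z_0=r\gamma\mu$.

These penalties give a restricted semidefinite version of McLinden's theorem.

COROLLARY 4A. *Let $f$ be closed proper convex and satisfy (1.1). For each $z\ge0$ with $z_0>0$, put $g_z=\sum z_jg_j$. Then $(C_{g_z})$ has exactly one solution. This solution lies in $\Gamma_f$ and has duality gap $\sum z_j$. Every point of $\Gamma_f\cap\mathcal N^-(\beta)$ arises in this way.*

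*Proof.* Put $\zeta=\sum z_j$. The function $g_z$ is strictly concave, and $g_z\le\zeta g_0$. For $Y_0\in P\cap\operatorname{dom}f^*$,
$$f(X)-g_z(X)\ge\langle X,Y_0\rangle-f^*(Y_0)-\zeta g_0(X).$$
So $f-g_z$ has compact level sets in $P$, and it has a unique minimizer $X$. By the subdifferential sum rule [15, Theorem 23.8], this minimizer is characterized by $\nabla g_z(X)\in\partial f(X)$. Lemma 1 gives $\nabla g_z(X)\succeq z_0X^{-1}/r$ and $\langle X,\nabla g_z(X)\rangle=\zeta$. The last assertion is Theorem 4.

They also show that the exponential order in Corollary 2A is correct for each fixed $D\ge2$.

COROLLARY 4B. *There is a nonexpansive map from $(P,d)$ into a space $\ell_\infty^{N}$ with $N\le C^r$ which shrinks no distance $d(X,X')\le1$ by a factor of more than 2.*

*Proof.* Use as coordinates the functions $g_j$ of Theorem 4 for $\beta=19/20$. Let $d=d(X,X')\le1$. After interchanging the two points if necessary, there is a $v$ with $X[v]=1$ and $X'[v]=e^{-d}$. Put $Y=\beta vv^T+(1-\beta)X^{-1}/r$. Then $(X,Y)\in\mathcal N^-(\beta)$ and $\langle X,Y\rangle=1$, so some convex combination $g$ of the $g_j$ has gradient $Y$ at $X$. By Lemma 1(iii),
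$$g(X')-g(X)\le\log\big(\beta e^{-d}+(1-\beta)e^d\big)\le-d+\frac{e^{2d}-1}{20}\le-\frac d2.$$
Hence some $g_j$ decreases by at least $d/2$.

**6. Examples concerning the hypotheses.** We close with three familiar kinds of barrier, which indicate what the lower bound depends on. Here $n=r(r+1)/2$.

EXAMPLE 1. *The obstruction cannot be seen at well-conditioned points.* For $Z\in P$, let $g_Z(X)=\operatorname{tr}(Z\log X)$. By operator concavity of the logarithm [4], these functions are penalties, and they form a family of dimension $n$. Inverting the derivative of the logarithm shows that $\nabla g_Z(X)=Y$ exactly when
$$Z=\int_0^1X^uYX^{1-u}\,du.$$
So the family covers every commuting pair, and in particular every pair $(I,Y)$. By congruence, $n$ weights suffice at any single $X$.

If $(X,Y)\in\mathcal N(\beta)$, write $X^{1/2}YX^{1/2}=\mu(I+E)$ with $\|E\|\le\beta$. Then
$$Z=\mu\Big(I+\int_{-1/2}^{1/2}X^uEX^{-u}\,du\Big).$$
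This matrix is positive definite whenever the condition number of $X$ is less than $\beta^{-2}$. Thus $n$ weights cover that part of $\mathcal N(\beta)$, whereas exponentially many are needed once condition numbers up to $r^{24r}$ are admitted.

EXAMPLE 2. *Homogeneity cannot simply be dropped.* For $Z\in P$, the functions $g_Z(X)=-\operatorname{tr}(ZX^{-1})$ are concave and linear in $Z$. Their gradients are $X^{-1}ZX^{-1}$, so the choice $Z=XYX$ covers any given pair. Here the weights no longer determine the duality gap, which is $\operatorname{tr}(ZX^{-1})$.

EXAMPLE 3. *Linearity cannot be dropped.* Consider the penalties
$$g(X)=\zeta_1\log\det X+\zeta_2\log\langle X,S\rangle,$$
where $\zeta_1>0$, $\zeta_2\ge0$, and $S\ne0$ is positive semidefinite and singular. The scale of $S$ only adds a constant, so there are $n$ parameters. A given pair $(X,Y)$ is covered by taking
$$\zeta_1=\lambda_{\min}(XY),\qquad S=Y-\zeta_1X^{-1},\qquad\zeta_2=\langle X,S\rangle,$$
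with the second term omitted if $S=0$. By Theorem 1, this family spans an infinite-dimensional space. By Corollary 3A, for fixed $\beta$ any subfamily covering $\mathcal N(\beta)$ still spans exponentially many dimensions.
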